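# When Disturbances Make the Safety Margin of a Command Governor Unnecessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust reference governors tighten the constraints by more than the disturbance bound requires, because the extra margin guarantees progress. This article asks whether the disturbance itself can supply that room. For stable linear systems with measured state and strictly feasible polytopic constraints, it can, provided that no active facet has an eventually periodic worst-case disturbance. A command governor without margin then has a cumulative tracking error bounded linearly in the path length of the command. The condition is sharp: every disturbance response that violates it belongs to some plant on which no governor has such a bound. For controllable systems with a smooth, full-dimensional disturbance set, the bound can even be met with the error confined to the minimal robust positively invariant set, if and only if the closed loop has no eigenvalue in $[0,1)$. Both positive results fail without state measurements. For smooth, strongly convex steady-state costs, they yield dynamic regret bounds against all robustly admissible steady states.

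## I. INTRODUCTION

Controllers based on online convex optimization (OCO) steer a plant towards steady states that are optimal for costs revealed only after the fact. A reference governor lets them do so under hard constraints [2]. Nonhoff, Al Torshan and Müller [1] extended this combination to bounded disturbances. They bounded its dynamic regret by the path length of the optimal references plus the accumulated size of the disturbances.

The proof in [1] needs the governor to advance at a guaranteed rate. This is obtained from a $\lambda$-contractive admissible set, an inflated invariant set and a strictly smaller constraint set. The benchmark shrinks with these choices. Against the best steady state that can actually be held, the regret grows linearly in time whenever that steady state has been cut off.

Such margins are standard for robust scalar governors [3] and command governors [4], [5]; see the survey [6]. They also appear in tube-based tracking control [7] and in other robust OCO schemes [8], [9]. The recent general reduction [10] treats unconstrained systems. With a margin in place, a governor can even do without state measurements [11]. Without one, there is a classical obstacle: a plant whose step response undershoots (compare [12]) has to cross a constraint in order to move away from it.

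Disturbances would seem to make this worse. However, a robust governor reserves room for the worst case at every future instant, and one disturbance sequence is rarely worst for many instants at once. A governor that measures the state sees the unused part of the reserve. We therefore ask: *is the reserve that an adversary is forced to leave unused enough to move on?*

We give three answers, all for stable linear systems with exact state measurements.

1. For strictly feasible polytopic constraints, it is enough if no active facet has an eventually periodic worst-case disturbance (Theorem 1, which also covers curved constraints with finitely many active normals per point). The zeros of the plant play no role. No weaker condition on the disturbance response suffices (Theorem 2).
2. For controllable systems with a smooth, full-dimensional disturbance set, commands can be tracked *inside the minimal invariant set* exactly when the closed loop has no eigenvalue in $[0,1)$ (Theorem 3). Changing the set-point then takes no more room than holding it.
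3. In both positive cases, the regret bound of [1] holds against the untightened benchmark, and its disturbance term disappears if the benchmark suffers the same disturbance. Under strict feasibility, the bound with the disturbance term needs only that no active constraint has a finite impulse response to the disturbance (Theorem 4).

To our knowledge, these are the first progress and regret guarantees for a governor in which the disturbance takes the place of the margin. Several ingredients are known. The projection step is the command governor of [4], [5]. Re-centering a tube on the measured state goes back to [13]. Our eigenvalue condition is the one that governs controllability with positive inputs [14].

Section II fixes the setting and Section III the algorithm. Section IV contains the analysis, Section V worked examples, and Section VI the conclusion.

*Notation:* $\mathbb N$ includes $0$, $\|\cdot\|$ is the Euclidean norm, and $\mathbb B$ is its closed unit ball. Minkowski sum, Pontryagin difference and projection are $\oplus$, $\ominus$ and $\Pi$. The support function is $h_{\mathcal S}(p)=\max_{s\in\mathcal S}p^\top s$, and a point attaining this maximum is said to *maximize* $p$. A convex body is *smooth* if it has nonempty interior and a unique supporting hyperplane at each boundary point. The path length of a sequence is $\Lambda_T(r)=\sum_{t=1}^T\|r_t-r_{t-1}\|$.

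## II. SETTING

As in [1], a linear plant is stabilized by $u_t=v_t+Kx_t$, where $x_t\in\mathbb R^n$ is measured. Writing $A$ for the closed-loop matrix, we have

$$x_{t+1}=Ax_t+Bv_t+B_ww_t,\qquad y_t=Cx_t+Dv_t+D_ww_t. \tag{1}$$

The disturbance satisfies $w_t\in\mathcal W$, and the constraint is $y_t\in\mathcal Y$.

**Assumption 1.** $A$ is Schur stable. The sets $\mathcal W$ and $\mathcal Y$ are compact and convex, with $0$ in their interiors.

Write $\mathcal Y=\{y:q^\top y\le1\ \forall q\in\mathcal Q\}$ with $\mathcal Q$ compact. For a polytope, $\mathcal Q$ is the finite set of scaled facet normals. Let $S=(I-A)^{-1}B$ and $G=CS+D$, and define

$$\mathcal P=\bigoplus_{i\ge0}A^iB_w\mathcal W,\qquad \mathcal Y_\infty=\mathcal Y\ominus D_w\mathcal W\ominus C\mathcal P,\qquad \mathcal V=\{v:Gv\in\mathcal Y_\infty\}.$$

Here $\mathcal P$ is the minimal robust positively invariant (RPI) set [15]. We will see that $\mathcal V$ consists of exactly those references that can be held safely forever.

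**Assumption 2.** $\mathcal V$ is compact and $0\in\operatorname{int}\mathcal V$.

Let $R=\max_{v\in\mathcal V}\|v\|$. We call the constraints *strictly feasible* if $0\in\operatorname{int}\mathcal Y_\infty$. This concerns the origin only, and commands may still lie on the boundary of $\mathcal V$.

The cost $L_t(u,x)$ is revealed after $u_t$ is applied. Its steady-state version is $L^s_t(v)=L_t(v+KSv,Sv)$.

**Assumption 3.** The $L_t$ are Lipschitz on bounded sets, uniformly in $t$. The $L_t^s$ are $\alpha_v$-strongly convex with $l_v$-Lipschitz gradients.

For $w\in\mathcal W^{\mathbb Z}$, let $\xi_t=\sum_{i\ge0}A^iB_ww_{t-1-i}\in\mathcal P$ be the disturbance response. The actual disturbance is extended by $w_t=0$ for $t<0$. With $\eta_t=\arg\min_{v\in\mathcal V}L_t^s(v)$ and $\theta_t=S\eta_t$, the dynamic regret is

$$\mathcal R_T=\sum_{t=0}^T\big[L_t(u_t,x_t)-L_t(\eta_t+K\theta_t,\theta_t)\big].$$

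Replacing $\theta_t$ by $\theta_t+\xi_t$ defines $\mathcal R_T^w$, in which the benchmark is disturbed too. Unlike in [1], $\eta_t$ is optimal over all of $\mathcal V$.

## III. OCO-BASED CONTROL WITHOUT A MARGIN

### A. Design of the governor

For $q\in\mathcal Q$ and $k\in\mathbb N$, put

$$p_{q,k}=(CA^k)^\top q,\qquad f_{q,k}=B_w^\top p_{q,k},$$

$$s_q(v)=1-h_{\mathcal W}(D_w^\top q)-h_{\mathcal P}(p_{q,0})-q^\top Gv.$$

Then $\mathcal V=\{v:s_q(v)\ge0\ \forall q\}$ and $h_{\mathcal P}(p_{q,k})=\sum_{i\ge k}h_{\mathcal W}(f_{q,i})$.

Suppose $v$ is held from the state $Sv+e$. The largest possible value of $q^\top y$ after $k$ steps is $1-s_q(v)+p_{q,k}^\top e-h_{\mathcal P}(p_{q,k})$. Hence the maximal output admissible set is

$$\mathcal O_\infty=\{(v,e):p_{q,k}^\top e-h_{\mathcal P}(p_{q,k})\le s_q(v)\ \ \forall q\in\mathcal Q,\ k\in\mathbb N\}. \tag{2}$$

This is the set of [1] with $\lambda=1$. It contains $\mathcal V\times\mathcal P$, and letting $k\to\infty$ shows that each of its points has $v\in\mathcal V$. Let $\mathcal A(x)=\{v:(v,x-Sv)\in\mathcal O_\infty\}$.

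**Definition 1.** A *governor* is a deterministic rule that selects $v_t\in\mathcal A(x_t)$ from the states and the commands $r_s\in\mathcal V$ up to time $t$, starting with $v_0=r_0$. It is *sensorless* if it ignores $x_1,x_2,\dots$. It has *finite gain* from $(x_0,r_0)$ if there is $c$ such that

$$\sum_{t=0}^T\|v_t-r_t\|\le c\,(1+\Lambda_T(r))$$

for all $T$, all commands and all disturbances. *From rest* means $x_0=0$ and $r_0=0$.

### B. The unused reserve

Define

$$\sigma_{q,k}(t)=h_{\mathcal P}(p_{q,k})-p_{q,k}^\top\xi_t=\sum_{i\ge0}\big[h_{\mathcal W}(f_{q,k+i})-f_{q,k+i}^\top w_{t-1-i}\big]. \tag{3}$$

Every summand is nonnegative. The sum measures how far the disturbances before $t$ fell short of the worst case for constraint $q$ at time $t+k$.

For $t\ge1$, let $\Delta_t=v_t-v_{t-1}$ and $z_t=x_t-Sv_{t-1}-\xi_t$. Then

$$z_1=A(x_0-Sv_0),\qquad z_{t+1}=A(z_t-S\Delta_t), \tag{4}$$

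so $z_t$, and hence $\xi_t$, is known online. By (2), $v\in\mathcal A(x_t)$ if and only if

$$p_{q,k}^\top\big(z_t-S(v-v_{t-1})\big)\le s_q(v)+\sigma_{q,k}(t) \tag{5}$$

for all $q$ and $k$. A margin keeps $s_q$ positive. We will use $\sigma_{q,k}$ instead.

**Definition 2.** A normal $q$ is *persistent* if $f_{q,k}\ne0$ for infinitely many $k$. It is *periodic* if there are $k_0\in\mathbb N$, $\ell\ge1$ and an $\ell$-periodic sequence $w^*\in\mathcal W^{\mathbb Z}$ such that $w_k^*$ maximizes $f_{q,k}$ over $\mathcal W$ for all $k\ge k_0$. Otherwise it is *aperiodic*. The normals *active* at $v$ are $\mathcal Q(v)=\{q:s_q(v)=0\}$.

Aperiodic normals are persistent. Both properties depend only on $\mathcal W$ and the response from $w$ to $y$.

### C. The OCO scheme

Without a margin, (5) need not reduce to finitely many $k$, so we also provide a truncation. Under strict feasibility, $\beta=\min_qs_q(0)$ is positive. Set $\varepsilon=\beta/(6R)$. Let $\mu>0$ bound all of $\|p_{q,k}\|$, $\|S^\top p_{q,k}\|$ and $\|G^\top q\|$. Choose $\bar k\ge1$ with $\|S^\top p_{q,k}\|\le\varepsilon$ for all $q$ and all $k\ge\bar k$.

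We consider three feasible sets $\mathcal F_t$.

- *Full:* $\mathcal F_t=\mathcal A(x_t)$.
- *Truncated* (under strict feasibility): $\mathcal F_t$ consists of those $v$ that, for every $q$, satisfy (5) for $k<\bar k$ together with
$$s_q(v)\ge\varepsilon\|v-v_{t-1}\|+\min\{s_q(v_{t-1}),\mu\|z_t\|\}. \tag{6}$$
- *Tube:* $\mathcal F_t=\{v\in\mathcal V:x_t-Sv\in\mathcal P\}$.

> **Algorithm 1.** Start with $v_0=r_0$ and $u_0=v_0+Kx_0$. For $t\ge1$:
>
> [S1] $r_t=\Pi_{\mathcal V}\big(r_{t-1}-\gamma\nabla L^s_{t-1}(r_{t-1})\big)$.
>
> [S2] $v_t=\Pi_{\mathcal F_t}(r_t)$.
>
> [S3] $u_t=v_t+Kx_t$.

For a polytope, the truncated step [S2] is a second-order cone program with $(\bar k+1)|\mathcal Q|$ constraints. Section V shows why a projection replaces the line search of [1].

**Assumption 4.** $r_0\in\mathcal A(x_0)$. For the tube variant, also $x_0-Sr_0\in\mathcal P$.

## IV. THEORETICAL ANALYSIS

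Until Section IV-D, the commands $r_t\in\mathcal V$ are arbitrary. We begin with safety.

**Lemma 1.** Under Assumptions 1, 2 and 4, each variant of $\mathcal F_t$ is closed and convex, and $v_{t-1}\in\mathcal F_t\subseteq\mathcal A(x_t)$ for all $t\ge1$. In particular, [S2] is a governor and $y_t\in\mathcal Y$ for all $t$.

*Proof.* Closedness and convexity are clear. We argue by induction. Since $\mathcal O_\infty$ is invariant under a held reference, $v_{t-1}\in\mathcal A(x_{t-1})$ implies $v_{t-1}\in\mathcal A(x_t)$. This settles the full variant. The tube variant follows in the same way from invariance of $\mathcal V\times\mathcal P\subseteq\mathcal O_\infty$.

For the truncated variant, $v_{t-1}$ satisfies (5) and (6). From (5) at $v_{t-1}$ and from $\sigma_{q,k}\ge0$ we get

$$p_{q,k}^\top z_t-\sigma_{q,k}(t)\le\min\{s_q(v_{t-1}),\mu\|z_t\|\}.$$

Hence (6) implies (5) for all $k\ge\bar k$. ∎

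The same argument shows that, along a run of the full variant, $\mathcal F_t$ contains the other two sets.

Progress at every step, as in [1, Lemma 2], is not needed. For $N\ge1$, let

$$d_t=\|r_t-v_{t-1}\|,\qquad H_t=\sum_{s=t}^{t+N-1}\big(\|z_s\|+\|\Delta_s\|+\|r_s-r_{s-1}\|\big).$$

Given $\delta>0$, call $t\ge1$ *regular* if either $H_t\ge\delta d_t$, or there are $\tau\in[t,t+N)$ and $v\in\mathcal F_\tau$ with $\|v-r_t\|\le(1-\delta)d_t$.

**Lemma 2.** Suppose Assumptions 1, 2 and 4 hold. Let $I_T$ count the times in $[1,T-N+1]$ that are not regular. There is $c$, depending only on the system, $x_0$, $N$ and $\delta$, such that

$$\sum_{t=1}^T(d_t+\|z_t\|)\le c\,(1+\Lambda_T(r)+I_T). \tag{7}$$

Moreover, $\|v_t-r_t\|\le d_t$.

*Proof.* Let $g_t=\|r_t-v_t\|$ and $E=\sum_{t=1}^Td_t$. Since $v_t$ is the projection onto a convex set containing $v_{t-1}$, we have $\|\Delta_t\|^2+g_t^2\le d_t^2$. Thus $g_t\le d_t$ and $\|\Delta_t\|^2\le2d_t(d_t-g_t)$.

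From $g_0=0$ and $d_t\le g_{t-1}+\|r_t-r_{t-1}\|$ we get $\sum_{t=1}^T(d_t-g_t)\le\Lambda_T(r)$. The Cauchy–Schwarz inequality, (4) and stability of $A$ give

$$\sum_{t=1}^T\|\Delta_t\|\le\sqrt{2E\Lambda_T(r)},\qquad \sum_{t=1}^T\|z_t\|\le c_1\Big(1+\sqrt{E\Lambda_T(r)}\Big). \tag{8}$$

Every regular $t$ satisfies $\delta d_t\le2H_t$. Indeed, in the second case of the definition $g_\tau\le\|r_\tau-v\|$, so

$$d_t\le\|r_t-r_\tau\|+g_\tau+\|v_\tau-v_{t-1}\|\le(1-\delta)d_t+2H_t.$$

At the remaining times, and at the last $N-1$ times, we use $d_t\le2R$. Summation and (8) yield

$$E\le c_2\Big(1+I_T+\Lambda_T(r)+\sqrt{E\Lambda_T(r)}\Big).$$

Young's inequality absorbs the last term, and (8) then gives (7). ∎

### A. Progress from the unused reserve

The next lemma is the central step. An adversary who keeps exhausting the reserve at bounded intervals, however irregularly, can also do so periodically.

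We use the Skolem–Mahler–Lech theorem [16, Ch. 2] in the following form. Consider a linear recurrence sequence with nonzero characteristic roots, where no quotient of two distinct roots is a root of unity. Then the sequence vanishes identically or has finitely many zeros.

Let $M$ be a common multiple of the orders of all roots of unity that are quotients of nonzero eigenvalues of $A$. Applying the theorem on residue classes modulo $M$ gives:

**(Z)** For all $q$ and $\omega$, if $f_{q,k}^\top\omega=0$ for infinitely many $k$ in a class modulo $M$, then this holds for all $k\ge n$ in that class.

**Lemma 3.** Suppose Assumption 1 holds and $q$ is aperiodic. For all $\bar k,N_0\ge1$, there are $N$ and $\chi>0$ with the following property. For every $w\in\mathcal W^{\mathbb Z}$, any $N$ consecutive times include $N_0$ consecutive times $t$ at which $\min_{k<\bar k}\sigma_{q,k}(t)\ge\chi$.

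*Proof.* We drop the index $q$. Suppose the claim fails for every pair $(N,1/N)$. Shift the offending intervals to $[0,N)$. The space $\mathcal W^{\mathbb Z}$ is compact in the product topology, and (3) is continuous on it. A limit point $w$ therefore has, among any $N_0$ consecutive times in $\mathbb N$, a time $t$ with $\sigma_k(t)=0$ for some $k<\bar k$.

Let $\mathcal D$ be the set of the corresponding values $t+k$. It is infinite and has bounded gaps. Put $\omega_j=w_{-1-j}$. Since all summands in (3) vanish at these times,

$$\omega_j\text{ maximizes }f_{\tau+j}\quad\text{for all }j\in\mathbb N,\ \tau\in\mathcal D. \tag{9}$$

First, we reduce to finitely many disturbance values. Because the gaps are bounded, there is $j_0$ such that every large $k$ equals $\tau+j$ with $\tau\in\mathcal D$ and $0\le j\le j_0$. Thus $\Omega=\{\omega_0,\dots,\omega_{j_0}\}$ contains a maximizer of $f_k$ for all large $k$.

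Choose an infinite $\mathcal D'\subseteq\mathcal D\cap[n,\infty)$ within one class modulo $M$. For each $j$, some $\omega_j'\in\Omega$ maximizes $f_{\tau+j}$ for infinitely many $\tau\in\mathcal D'$. For these $\tau$, (9) gives $f_{\tau+j}^\top(\omega_j-\omega_j')=0$. By (Z), this equality holds for all $\tau\in\mathcal D'$. Hence

$$\omega'_j\text{ maximizes }f_{\tau+j}\quad\text{for all }j\in\mathbb N,\ \tau\in\mathcal D'. \tag{10}$$

Second, we extract a period. Say that two points $\omega,\omega'$ *tie at* $k$ if $f_k^\top(\omega-\omega')=0$. Since $\Omega$ is finite, (Z) provides $k_1\ge n$ such that two points of $\Omega$ that tie at one $k\ge k_1$ tie at all indices $\ge n$ in its class.

Fix two elements $\tau<\tau+\ell$ of $\mathcal D'$, so that $M$ divides $\ell$. By (10), both $\omega_j'$ and $\omega_{j+\ell}'$ maximize $f_{\tau+\ell+j}$. For $j\ge k_1$, they therefore tie on the class of $\tau+j$. By transitivity, so do $\omega_j'$ and $\omega_{j+i\ell}'$ for every $i\in\mathbb N$. The latter point maximizes $f_{\tau+j+i\ell}$, and hence so does $\omega_j'$.

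Repeating $\omega'_{k_1},\dots,\omega'_{k_1+\ell-1}$ thus gives a periodic sequence of maximizers from index $\tau+k_1$ on. This contradicts aperiodicity. ∎

We now treat all constraints together, under one of two conditions.

- **(P)** For every $v\in\mathcal V$, all normals in $\mathcal Q(v)$ are persistent.
- **(AP)** For every $v\in\mathcal V$, the set $\mathcal Q(v)$ is finite and all its elements are aperiodic.

Finiteness is automatic for polytopes.

**Lemma 4.** Suppose Assumptions 1 and 2 hold, and fix $\bar k\ge1$. Under (AP), there are $N$ and $\chi>0$ such that, for all $v\in\mathcal V$, $w$ and $t$, some $\tau\in[t,t+N)$ satisfies

$$s_q(v)+\sigma_{q,k}(\tau)\ge\chi\quad\text{for all }q\in\mathcal Q,\ k<\bar k. \tag{11}$$

Under (P), for each $\vartheta\in(0,1)$, the same holds with $N=n+1$ for those $t$ with $w_t,\dots,w_{t+n-1}\in\vartheta\mathcal W$.

*Proof.* Assume (AP) and fix $v$. Apply Lemma 3 to the elements of $\mathcal Q(v)$ in turn. Start with $N_0=1$, and use each resulting $N$ as the next $N_0$. The nested intervals give $N_v$ and $\chi_v>0$ such that any $N_v$ consecutive times include one $\tau$ with $\sigma_{q,k}(\tau)\ge\chi_v$ for all $q\in\mathcal Q(v)$ and $k<\bar k$.

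By (3), $\sigma_{q,k}(\tau)$ is Lipschitz in $q$, uniformly in $w$ and $\tau$. So the bound $\chi_v/2$ holds on a fixed open neighborhood of $\mathcal Q(v)$. On the compact remainder of $\mathcal Q$, $s_q(v)$ is bounded away from zero. Both terms of (11) are nonnegative, so (11) holds at $v$ with some positive constant. As $s_q$ is Lipschitz uniformly in $q$, it holds near $v$ with half that constant. A finite cover of $\mathcal V$ gives uniform $N$ and $\chi$.

Assume (P) and take $\tau=t+n$. The left side of (11) is at least

$$s_q(v)+(1-\vartheta)\sum_{i<n}h_{\mathcal W}(f_{q,k+i}).$$

If this vanished, then $q$ would be active and $f_{q,k}=\dots=f_{q,k+n-1}=0$. By the Cayley–Hamilton theorem, $q$ would not be persistent. The expression is therefore positive, and continuity on the compact set $\mathcal Q\times\mathcal V$ gives $\chi$. ∎

**Theorem 1.** Suppose Assumptions 1, 2 and 4 hold and the constraints are strictly feasible. Consider the full or the truncated governor.

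(a) Under (AP), it has finite gain.

(b) Under (P), for each $\vartheta\in(0,1)$ there is $c$ such that, for all $T$, commands and disturbances,

$$\sum_{t=0}^T\|v_t-r_t\|\le c\,\big(1+\Lambda_T(r)+\#\{0\le t<T:w_t\notin\vartheta\mathcal W\}\big).$$

*Proof.* Take $N$ and $\chi$ from Lemma 4, and set

$$\alpha=\min\Big\{1,\frac{\chi}{7\mu R}\Big\},\qquad\delta=\frac{\alpha\varepsilon}{2(\varepsilon+\mu)}\le\frac\alpha2.$$

Suppose (11) holds for $v_{t-1}$ at some $\tau\in[t,t+N)$. We show that $t$ is regular. Write $d=d_t\le2R$, and assume $H_t<\delta d$. Consider

$$\hat r=\Big(1-\frac d{2R}\Big)r_t,\qquad v=v_{t-1}+\alpha(\hat r-v_{t-1}).$$

We have $\|\hat r-r_t\|\le d/2$. Also, $s_q$ is affine, nonnegative on $\mathcal V$, and at least $\beta$ at $0$. Hence

$$\|v-r_t\|\le\Big(1-\frac\alpha2\Big)d,\qquad\|v-v_{t-1}\|\le\frac32\alpha d,\qquad s_q(v)\ge\frac{\alpha\beta d}{2R}=3\alpha\varepsilon d.$$

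It remains to check that $v\in\mathcal F_\tau$. Inequality (6) holds at time $\tau$ because

$$\varepsilon\|v-v_{\tau-1}\|+\mu\|z_\tau\|\le\tfrac32\alpha\varepsilon d+(\varepsilon+\mu)H_t\le2\alpha\varepsilon d.$$

For $k<\bar k$, the left side of (5) at time $\tau$ is at most $\mu(\frac32\alpha d+H_t)\le2\mu\alpha d$. By (11), the right side is at least $\chi-\frac32\mu\alpha d$. Since $\frac72\mu\alpha d\le7\mu\alpha R\le\chi$, (5) holds. Thus $t$ is regular.

Under (AP), this gives $I_T=0$. Under (P), it gives $I_T\le n\,\#\{0\le t<T:w_t\notin\vartheta\mathcal W\}$. Lemma 2 completes the proof. ∎

Aperiodicity can often be read off the data.

**Lemma 5.** Suppose Assumption 1 holds.

(a) Let $B_w\mathcal W$ be smooth and $A$ invertible. If $C^\top q$ is nonzero and not an eigenvector of any positive power of $A^\top$, then $q$ is aperiodic.

(b) If $f_{q,k}=\rho^k\big(\operatorname{Re}(e^{\mathrm ik\varphi}g)+o(1)\big)$ with $\rho>0$, a complex vector $g\ne0$ and $\varphi/\pi$ irrational, then $q$ is aperiodic.

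(c) If $\mathcal W$ is a polytope and $A$ has real spectrum, then every $q$ is periodic.

*Proof.* (a) A common maximizer of $f_{q,k}$ and $f_{q,k+\ell}$ makes $p_{q,k}$ and $p_{q,k+\ell}$ normal to $B_w\mathcal W$ at one point. They are then parallel, so $p_{q,0}$ is an eigenvector of $(A^\top)^\ell$.

(b) A point that maximizes $f_{q,k}$ along an arithmetic progression maximizes $\operatorname{Re}(e^{\mathrm i\psi}g)$ for all $\psi$, by density. It thus maximizes both $f$ and $-f$ for some $f\ne0$, contradicting $0\in\operatorname{int}\mathcal W$.

(c) Let $\omega,\omega'$ be vertices. For large $k$ of fixed parity, $f_{q,k}^\top(\omega-\omega')$ is an exponential polynomial with positive bases, so its sign is eventually constant. Hence $\ell=2$ works. ∎

In particular, for a polytope $\mathcal Y$, a full-dimensional ellipsoid $B_w\mathcal W$ and $n\ge2$, condition (AP) holds for almost every $(A,C)$.

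### B. Necessity of aperiodicity and of the measurement

All our negative results use one limiting argument.

**Lemma 6.** Suppose Assumptions 1 and 2 hold. Let a governor have finite gain from rest and keep $(v_t,x_t-Sv_t)$ in a closed set $\mathcal O$. Let $\bar v,\bar r\in\mathcal V$, and let $w\in\mathcal W^{\mathbb Z}$ be periodic. Then there is a sequence $v_t\to\bar r$ in $\mathcal V$ such that the trajectory of (1) from $x_0=S\bar v+\xi_0$ stays in $\mathcal O$. If the governor is sensorless, one such sequence works for all $w\in\mathcal W^{\mathbb Z}$, periodic or not.

*Proof.* Let $\ell$ be the period. In run $i$, command $\bar v$ for $1\le t<i\ell$ and $\bar r$ afterwards, and apply the disturbance $w_{t-i\ell}$ at time $t$. The path lengths are at most $3R$, so $\sum_t\|v_t-r_t\|^2$ is bounded uniformly in $i$.

By causality, the references before time $i\ell$ are initial segments of one sequence, which must converge to $\bar v$. The state of run $i$ at time $i\ell$ therefore tends to $S\bar v+\xi_0$. Shift run $i$ by $i\ell$ and take a pointwise convergent subsequence. The limit stays in $\mathcal O$, and $\sum_t\|v_t-\bar r\|^2<\infty$ by Fatou's lemma.

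For a sensorless governor, take $\ell=1$. The references do not depend on $w$, so the same subsequence works for every $w$. ∎

Fix the disturbance data $(A,B_w,C,D_w,\mathcal W)$ and the set $\mathcal Y$. Say that $q$ is *tight* at $\bar y\in\mathcal Y_\infty$ if $q^\top\bar y=s_q(0)$. For a delay $b\ge1$ and a scalar reference, consider the plant

$$\xi_{t+1}=A\xi_t+B_ww_t,\qquad y_t=C\xi_t+D_ww_t+\bar y\,(2v_{t-b}-v_t), \tag{12}$$

with state $(\xi_t,v_{t-1},\dots,v_{t-b})$. It has the same $f_{q,k}$ and the same $\mathcal Y_\infty$ as the original system.

**Theorem 2.** Suppose Assumption 1 and strict feasibility hold, and let $q$ be tight at $\bar y$.

(a) If $q$ is periodic, then for some $b$ no governor for (12) has finite gain from rest. If $q$ is not persistent, the bound fails already for $w\equiv0$.

(b) Whether or not $q$ is periodic, and for every $b$, no sensorless governor for (12) has finite gain from rest.

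*Proof.* Here $G=\bar y$, so $\mathcal V=[v_{\min},1]$ with $v_{\min}<0$, and Assumption 2 holds. Suppose the gain is finite, and apply Lemma 6 with $\mathcal O=\mathcal O_\infty$, $\bar v=1$ and $\bar r=0$. The initial state of the limit trajectory corresponds to $v_s=1$ for $s<0$. For $k<b$, the constraint $(q,k)$ at time $t$ reads

$$s_q(0)\,(2v_{t+k-b}-v_t-1)\le\sigma_{q,k}(t). \tag{13}$$

If for each $t$ the right side is zero for some $k<b$, then induction gives $v_t=1$ for all $t$. This contradicts $v_t\to0$.

For (a), take $w_s=w^*_{-1-s}$ and $b=k_0+\ell$. For every $t$, there is $k\in[k_0,b)$ with $k\equiv-t\pmod\ell$. Then $w_{t-1-i}=w^*_{k+i}$, so $\sigma_{q,k}(t)=0$. If $q$ is not persistent, we may take $w^*=0$, and the proof of Lemma 6 uses no other disturbance.

For (b), one sequence $v$ satisfies (13) for all $w$. For each $t$, some $w$ has $\sigma_{q,0}(t)=0$. ∎

Theorems 1 and 2 give an exact criterion for a strictly feasible polytope and a given disturbance response. *Every plant with that response satisfying Assumptions 1 and 2 admits a governor with finite gain from rest if and only if every tight facet normal is aperiodic.*

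When the criterion holds, [S2] has finite gain on (12), while no sensorless governor has. So the measurement, which is optional in the presence of a margin [11], cannot in general be dropped without one.

### C. Tracking inside the minimal RPI set

We now drop strict feasibility. The extreme case is $y=(v,x-Sv)$ with $\mathcal Y=\mathcal V\times\mathcal P$. There the disturbance alone can fill the whole allowance for the error, and the tightened reference set of [1] is empty.

**Lemma 7.** Suppose Assumption 1 holds, $(A,B)$ is controllable, $B_w\mathcal W$ is smooth, and $A$ has no eigenvalue in $[0,1)$. For each $\varrho>0$, there are $N$ and $\zeta\in(0,1]$ with the following property. For all $w\in\mathcal W^{\mathbb Z}$, all $t$ and all $\|\nu\|\le2$, there are $\tau\in[t,t+N)$ and $\nu'\in\nu+\varrho\mathbb B$ with

$$\xi_\tau-\zeta S\nu'+\zeta^2\mathbb B\subseteq\mathcal P. \tag{14}$$

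*Proof.* The set $\mathcal P=B_w\mathcal W\oplus A\mathcal P$ is smooth, since a normal to a sum at a point is normal to each summand at the corresponding component.

Suppose the claim fails for $(N,\zeta)=(i,1/i)$, for all $i$. Shift the offending windows to $(-i,0]$, and pass to a subsequence with $(w^i,\nu^i)\to(w,\nu)$. We claim that

$$\xi_\tau-aS\nu'\notin\operatorname{int}\mathcal P\quad\text{for all }\tau\le0,\ a>0,\ \|\nu'-\nu\|<\varrho. \tag{15}$$

Otherwise, for large $i$, $\mathcal P$ contains a ball of fixed radius $a'>0$ around $\xi^i_\tau-aS\nu'$. By convexity and $\xi_\tau^i\in\mathcal P$, it contains the ball of radius $a'/(ai)\ge i^{-2}$ around $\xi^i_\tau-S\nu'/i$. This contradicts the choice of $(w^i,\nu^i)$.

By (15), $\xi_0$ lies on the boundary of $\mathcal P$. Let $p\ne0$ be an outer normal there. For every $e\in\mathcal P$, invariance gives $\xi_0+A^k(e-\xi_{-k})\in\mathcal P$. Hence $(A^k)^\top p$ is an outer normal at $\xi_{-k}$, and it is nonzero because $A$ is invertible. By smoothness, every direction having negative inner product with this normal enters $\operatorname{int}\mathcal P$. So (15) implies

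$$a_k:=-p^\top A^kS\nu'\ge0\quad\text{for all }k\in\mathbb N,\ \|\nu'-\nu\|<\varrho.$$

By Pringsheim's theorem [17, Thm. IV.6], a power series with nonnegative coefficients and finite radius of convergence is singular at the positive real point of its circle of convergence. But $\sum_ka_ks^k=-p^\top(I-sA)^{-1}S\nu'$ has no positive pole, since $A$ has no positive eigenvalue. This rational function is therefore entire, so it is a polynomial.

Since $A$ is invertible, the Cayley–Hamilton recursion can be run backwards, and all $a_k$ vanish. As $\nu'$ ranges over an open set, $p^\top A^kS=p^\top(I-A)^{-1}A^kB=0$ for all $k$. This contradicts controllability. ∎

**Theorem 3.** Suppose Assumptions 1, 2 and 4 hold, $(A,B)$ is controllable, and $B_w\mathcal W$ is smooth.

(a) If $A$ has no eigenvalue in $[0,1)$, then the tube governor and the full governor have finite gain.

(b) If $A$ has an eigenvalue in $[0,1)$, then no governor that keeps $x_t-Sv_t\in\mathcal P$ has finite gain from rest.

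(c) Whatever the spectrum, no sensorless governor that keeps $x_t-Sv_t\in\mathcal P$ has finite gain from rest.

*Proof.* (a) Choose $\varrho_0>0$ with $\varrho_0\mathbb B\subseteq\mathcal V$. Apply Lemma 7 with $\varrho=\varrho_0/(4R)$, and set

$$\alpha=\min\Big\{1,\frac\zeta{2R}\Big\},\qquad\delta=\frac{\alpha\zeta}{2(1+\|S\|)}\le\frac\alpha2.$$

We show that every $t$ is regular. Let $d=d_t$ and assume $H_t<\delta d$. The points

$$\hat r=\Big(1-\frac d{4R}\Big)r_t+\frac d{4R}\,v',\qquad v'\in\varrho_0\mathbb B,$$

lie in $\mathcal V$ and within $d/2$ of $r_t$. The vectors $\nu'=(\hat r-v_{t-1})/d$ fill a ball of radius $\varrho$ whose center has norm at most $2$. So (14) holds for one of them and some $\tau\in[t,t+N)$.

Put $v=v_{t-1}+\alpha d\nu'\in\mathcal V$. Then $\|v-r_t\|\le(1-\alpha/2)d$. Since $\alpha d\le\zeta$, convexity and (14) give $\xi_\tau-\alpha dS\nu'+\alpha d\zeta\mathbb B\subseteq\mathcal P$. Moreover,

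$$x_\tau-Sv=\xi_\tau-\alpha dS\nu'+\big[z_\tau+S(v_{\tau-1}-v_{t-1})\big].$$

The bracket has norm at most $(1+\|S\|)H_t\le\alpha d\zeta$. Thus $x_\tau-Sv\in\mathcal P$, so $v\in\mathcal F_\tau$. Lemma 2 applies with $I_T=0$.

(b) Let $g^\top A=\rho g^\top$ with $\rho\in[0,1)$ and real $g\ne0$. By controllability, $g^\top S\ne0$, so some $\bar r\in\mathcal V$ has $g^\top S\bar r<0$. Let $w$ be a constant maximizer of $B_w^\top g$. Then $g^\top B_ww_t=(1-\rho)h_{\mathcal P}(g)$ and $g^\top\xi_0=h_{\mathcal P}(g)$.

Suppose the gain is finite, and apply Lemma 6 with $\mathcal O=\mathcal V\times\mathcal P$ and $\bar v=0$. With $e_t=x_t-Sv_t\in\mathcal P$, the limit trajectory satisfies

$$g^\top x_{t+1}-g^\top x_t=(1-\rho)\big(h_{\mathcal P}(g)-g^\top e_t\big)\ge0.$$

Hence $g^\top Sv_t\ge g^\top x_0-h_{\mathcal P}(g)=0$ for all $t$, contradicting $v_t\to\bar r$.

(c) Apply the sensorless part of Lemma 6 with $\mathcal O=\mathcal V\times\mathcal P$, $\bar v=0$ and $S\bar r\ne0$. If $Sv_s=0$ for all $s<t$, then $x_t=\xi_t$, which ranges over all of $\mathcal P$ as $w$ varies. So $\mathcal P-Sv_t\subseteq\mathcal P$, and compactness forces $Sv_t=0$. By induction, this contradicts $v_t\to\bar r$. ∎

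### D. Dynamic regret

**Theorem 4.** Suppose Assumptions 1–4 hold and $\gamma\in(0,2/(\alpha_v+l_v)]$. Run Algorithm 1 under the hypotheses, and with a governor, of Theorem 1(a) or Theorem 3(a). Then

$$\mathcal R_T^w\le c_0+c_\eta\Lambda_T(\eta). \tag{16}$$

In these cases, and also in that of Theorem 1(b),

$$\mathcal R_T\le c_0+c_\eta\Lambda_T(\eta)+c_w\sum_{t=0}^{T-1}\|w_t\|. \tag{17}$$

The constants do not depend on $T$ or the disturbances, and they depend on the costs only through the constants in Assumption 3.

*Proof.* The passage from tracking to regret follows [1]. By [18, Thm. 2.2.14], [S1] satisfies $\|r_t-\eta_{t-1}\|\le\kappa\|r_{t-1}-\eta_{t-1}\|$ with $\kappa=1-\gamma\alpha_v\in[0,1)$. Hence

$$\sum_{t=0}^T\|r_t-\eta_t\|\le\frac{2R+\Lambda_T(\eta)}{1-\kappa},\qquad\Lambda_T(r)\le2\sum_{t=0}^T\|r_t-\eta_t\|.$$

For $t\ge1$, we have $x_t-\theta_t-\xi_t=z_t+S(v_{t-1}-\eta_t)$. Both $\|v_{t-1}-\eta_t\|$ and $\|v_t-\eta_t\|$ are at most $d_t+\|r_t-\eta_t\|$. All signals are uniformly bounded, so Lipschitz continuity and (7) give $\mathcal R_T^w\le c(1+\Lambda_T(\eta)+I_T)$.

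In the first two cases, $I_T=0$, which proves (16). In the third, take $\vartheta=1/2$. Since $0\in\operatorname{int}\mathcal W$, $I_T$ is at most a constant times $\sum_{t<T}\|w_t\|$. Finally, $|\mathcal R_T-\mathcal R^w_T|\le c'\sum_{t\le T}\|\xi_t\|\le c''\sum_{t<T}\|w_t\|$, which proves (17). ∎

The negative results carry over to regret. In (12), take $K=0$ and the costs $u^2$ and $(u-2)^2$, whose minimizers over $\mathcal V$ are $0$ and $1$. Each summand of the regret is at least $(v_t-\eta_t)^2$, and the proof of Lemma 6 needs only a bound on the sum of these squares. So on the plant of Theorem 2(a), no deterministic online algorithm that starts from rest and keeps $v_t\in\mathcal A(x_t)$ achieves (16). If $q$ is not persistent, none achieves (17).

## V. NUMERICAL EXAMPLES

The following examples can be checked by hand.

*The shape of the disturbance set decides.* Let $A=\operatorname{diag}(1/2,1/4)$ and

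$$\xi_{t+1}=A\xi_t+w_t,\qquad y_t=\xi_t^1+\xi_t^2+2v_{t-1}-v_t,\qquad|y_t|\le1.$$

Up to a scaling of $v$, this is (12) with $b=1$, and $f_{\pm1,k}=\pm(2^{-k},4^{-k})$.

For the square $\mathcal W=[-0.1,0.1]^2$, one corner maximizes every $f_{1,k}$. Theorem 2(a) applies with $k_0=0$ and $\ell=1$, so no governor has finite gain from rest.

For the disc $\mathcal W=0.1\,\mathbb B$, the maximizers are all different, so Theorem 1(a) applies, with $\bar k=1$. Keeping only the terms with $w_{t-1}$ in (3) gives

$$\sigma_{q,0}(t)+\sigma_{q,0}(t+1)\ge0.1\Big(\sqrt2+\tfrac{\sqrt5}4-\tfrac{\sqrt{61}}4\Big)>0.002.$$

Thus every disturbance leaves a reserve above $0.001$ in at least one of any two consecutive steps.

*The line search is not enough.* Keep $A$ and the disc. Let $B=I-A$, $B_w=I$, $y=x$ and $\mathcal Y=\{y:|y^1|+|y^2|\le1\}$. Then $\mathcal V=\beta\mathcal Y$, and (AP) holds by Lemma 5(a).

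Start at $v_0=(\beta/2,\beta/2)$ with error $(0.2,0)\in\mathcal P$. Apply $w_t\equiv(0.1,0)$, which keeps this error constant, and command $(0,\beta)$. For $q=(1,1)$, we have $s_q=0$ on the segment from $v_0$ to the command. Multiplying (2) by $2^k$ and letting $k\to\infty$ shows that the first component of $v$ cannot decrease on this segment. So the scalar governor of [1], with its tightening removed, never moves. The projection [S2] has finite gain.

*Motion inside the tube.* Let $A$ be $\rho\in(0,1)$ times a planar rotation by $\varphi$, with $S=B_w=I$ and $\mathcal W=\mathbb B$. Then $\mathcal P=\mathbb B/(1-\rho)$ and $x_{t+1}-x_t=(A-I)e_t+w_t$. Far from the boundary of $\mathcal V$, a governor may choose any $e_t\in\mathcal P$. In any prescribed direction, it can thus guarantee a displacement per step of

$$\frac{|1-\rho e^{\mathrm i\varphi}|}{1-\rho}-1.$$

This is positive exactly when $\rho e^{\mathrm i\varphi}\notin[0,1)$, in agreement with Theorem 3.

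*Smoothness cannot be dropped from Theorem 3(a).* Let $A=\operatorname{diag}(-1/2,-1/3)$, $S=(1,-1)^\top$, $B_w=I$ and $\mathcal W=[-1,1]^2$. The alternating disturbance $\pm(1,1)$ moves the error between the corners $\pm(2,3/2)$ of the box $\mathcal P$. At both corners, the tube admits only $\Delta_t=0$.

## VI. CONCLUSION

The room that a robust governor reserves for disturbances can also pay for its motion. For strictly feasible polytopic constraints, this works for all plants with a given disturbance response exactly when no tight facet has an eventually periodic worst case. For controllable systems with a smooth, full-dimensional disturbance set, it works inside the minimal RPI set exactly when no closed-loop eigenvalue lies in $[0,1)$. In both cases, the regret bound of [1] extends to all robustly admissible steady states.

Our constants come from compactness arguments and are not explicit. Theorem 2 concerns governors rather than arbitrary controllers, and it does not say that every plant with a periodic facet fails. Explicit constants, a criterion for an individual plant, and noisy measurements remain to be studied.
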